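# Model-based Reinforcement Learning with Arbitrary Dynamics Models: Posterior Sampling Explores at the Cost of Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Practical model-based reinforcement learning fits a neural network to the dynamics and selects actions with a sampling-based planner, such as model predictive control (MPC). Known regret bounds for posterior sampling (PSRL) do not cover this combination: they need fixed features or a small eluder dimension. We show that the planner's number of rollouts can replace these structural assumptions. The only change to PSRL is that the agent occasionally executes one of the planner's rollouts in the real environment.

For every prior and every planner with $N$ rollouts per episode, the Bayesian regret against the same planner equipped with the true model is $O(\sqrt{N(1+\mathbb I_K)K})$. Here $K$ is the number of episodes, $\mathbb I_K$ is the information gained about the model, and returns lie in $[0,1]$. The constant is universal. For networks with $W$ weights and $L$ layers, all of them learned, the bound is $\tilde O(\sqrt{NWLK})$. A lower bound for ReLU networks matches its dependence on $N$, $W$ and $K$. We also obtain the same rate in the frequentist setting. As a consequence, a model class of polynomial description length can be learned to near-optimality in polynomially many episodes if and only if it has a near-optimal planner with polynomially many rollouts.

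## 1 Introduction

A model-based reinforcement learning (RL) agent must fit a model, plan in it, and collect data that expose its errors. In continuous control, the first two tasks are commonly handled by neural networks and sampling-based planners (Chua et al., 2018). Guarantees for the third task, exploration, usually require much simpler models.

**Frequentist Regrets with Structural Assumptions.** Kakade et al. (2020) prove square-root regret for an optimistic algorithm when the dynamics are linear in known features. Amortila et al. (2024) allow general models when one distribution covers the occupancy measures of all policies. The decision-estimation coefficient (Foster et al., 2021) applies to any model class, but it must be bounded class by class, and its algorithm solves a min-max problem over policies and models.

**Bayesian Regrets with Posterior Sampling.** PSRL plans in one model drawn from the posterior. Osband and Van Roy (2014) bound its regret through the eluder dimension. Fan and Ming (2021) state a bound of $\tilde O(H^{3/2}d_\phi\sqrt T)$ for a fixed $d_\phi$-dimensional feature map, where $H$ is the episode length and $T=KH$. Flynn et al. (2026) obtain $\tilde O(H\sqrt{\gamma_TT})$ for Gaussian process priors with information gain $\gamma_T$, and Goo and Hong (2026) study the minimax optimality of PSRL. Wabersich and Zeilinger (2020) allow approximate planning by comparing with MPC run on the true model. Their bound also depends on the eluder dimension.

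**Limitations on Learned Features and Approximate Planning.** The algorithm that Fan and Ming implement, MPC-PSRL, learns its features with a deep network and plans with the cross-entropy method. Their analysis covers neither component. Nor can it be extended as it stands: even for a single ReLU unit, finding a near-optimal action can take exponentially many samples (Dong et al., 2021).

Positive results for general models therefore settle for local optimality under smoothness conditions (Dong et al., 2021), or assume a good exploration distribution (Ross and Bagnell, 2012). The closest precursor of our algorithm is due to Talvitie (2015), who adapts the latter approach to one-ply Monte Carlo planning by training the model along the planner's rollout policy.

The hard instances for neural networks hide a reward that a sampling-based planner would miss even if it were given the true model. This suggests a question: *can posterior sampling learn to do as well as its planner does with the true model, with polynomial regret and no structural assumption on the dynamics?*

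**Our Results.** The answer is yes. We add one step to PSRL, called *rehearsal*: with small probability, a randomly chosen rollout of the planner is executed in the real environment.

**First**, the resulting Bayesian regret is $O(\sqrt{N(1+\mathbb I_K)K})$ for every prior (Theorem 1). The planner may choose each rollout's actions using all earlier outcomes, and the environment need not be Markov. For deep networks the bound is polynomial in the network size (Corollary 1).

**Second**, adding a simulated comparison between two runs of the planner gives the same rate for every fixed environment, with a guarantee under misspecification as well (Theorem 2). This yields an equivalence between learning and planning for the usual optimal-policy benchmark, and a reduction of RL to planning and ordinary regression (Corollary 2).

**Third**, the rate is optimal up to logarithmic factors, already for ReLU networks with one hidden layer (Theorem 3).

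The proof has two main steps. The Bayesian regret of a PSRL episode is of *second* order in the Hellinger distance between the planner's runs under two posterior samples. The squared distance, in turn, is at most $O(N)$ times the information gained from one rehearsal.

## 2 Preliminaries

### 2.1 Problem Formulation

An episode is a trajectory $\xi=(a_1,o_1,\dots,a_H,o_H)$ of actions and observations in standard Borel spaces. A *model* $M$ gives the density $M(o\mid x,a)$ of the next observation, given the history $x$ within the episode and the action $a$. Densities are taken with respect to one $\sigma$-finite measure and are jointly measurable. We write $M(\xi)$ for the product of the $H$ densities along $\xi$.

The return $R(\xi)\in[0,1]$ is a known function of the trajectory. Unknown rewards are included by making them part of the observation. In an MDP, an observation consists of the reward and the next state, and the initial state is produced by an extra first step whose action is ignored.

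The true model $M^*$ has prior $\nu_1$, and $\nu_k$ is its posterior before episode $k$. A randomized policy $\pi$ is a deterministic rule with an independent random seed. We write $M^\pi$ for the joint law of the seed and the trajectory under $M$.

We use the squared Hellinger distance
$$D(P,Q)=\tfrac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2=1-\int\sqrt{dP\,dQ}.$$
It satisfies $2D(P,Q)\le \mathrm{KL}(P\|Q)$ and $D(P,Q)\le 2D(P,P')+2D(P',Q)$, and it does not increase when we pass to marginals.

### 2.2 Rollout Planner Assumption

A *planner with $N$ rollouts* consists of a fixed forest and a rule for choosing actions.

- The nodes are numbered $1,\dots,m$, with parents before children. There are $N$ root-to-leaf paths, each with $H$ nodes. One path is the *trunk*, and the nodes off it are *imagined*.
- The planner draws a seed $\omega$ and visits the nodes in order. At node $t$ it chooses $a_t$ as an arbitrary measurable function of $(\omega,o_1,\dots,o_{t-1})$.
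- The history $x_t$ consists of the actions and observations at the ancestors of $t$. If model $M$ *serves* node $t$, then $o_t\sim M(\cdot\mid x_t,a_t)$.

The sequence $(\omega,o_1,\dots,o_m)$ is the *transcript*. Its law when $M$ serves every node is $P^M$.

In normal use, the environment serves the trunk and a learned model serves the imagined nodes. MPC with $n$ simulated trajectories per step is a trunk with $n$ branches at each step, so $N=nH+1$. Short rollouts are padded with ignored steps. The definition covers the cross-entropy method with noisy particles used by Fan and Ming (2021). It also covers random shooting, nested Monte Carlo estimation, tree search that resimulates from the current state, and any model-free algorithm trained on simulated episodes.

Let $J(M,M')$ be the expected return of the trunk when $M$ serves the imagined nodes and $M'$ serves the trunk. If $\xi_k$ is the real trajectory in episode $k$, define
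$$\mathrm{Regret}(K,M^*)=K\,J(M^*,M^*)-\mathbb E\Big[\sum_{k=1}^K R(\xi_k)\,\Big|\,M^*\Big].$$
Its prior mean is $\mathrm{BayesRegret}(K)$. If the planner is $\varepsilon$-optimal when given the true model, the regret against the optimal policy is larger by at most $\varepsilon K$.

### 2.3 Plain Episodes and Rehearsals

Both kinds of episode begin by drawing one model $M\sim\nu_k$.

A *plain episode* runs the planner normally, with $M$ serving the imagined nodes. This is PSRL with the given planner.

A *rehearsal* draws one of the $N$ paths, $\ell$, uniformly. It runs the planner with the environment serving $\ell$ and $M$ serving every other node. This takes one real episode and no resets, because the nodes of $\ell$ are visited in order. We write $P^{M,\ell}$ for the law of the transcript. We write $\pi_\nu$ for the randomized policy that performs a rehearsal with $M\sim\nu$.

## 3 Bayesian Regret Analysis

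### 3.1 Regret Decomposition

Condition on the history before episode $k$, and let $\alpha_k$ be the probability of a rehearsal. The expected regret of a plain episode is
$$\rho_k=\mathbb E_{M,M^*\sim\nu_k}\big[J(M^*,M^*)-J(M,M^*)\big],$$
where $M$ and $M^*$ are independent. A rehearsal has regret at most one. With $\rho_k^+=\max(\rho_k,0)$,
$$\mathrm{BayesRegret}(K)\le\sum_{k=1}^K\mathbb E[\rho_k^++\alpha_k].\tag{1}$$

Let $g_k^{\rm reh}$ and $g_k^{\rm pl}$ be the mutual information, under $\nu_k$, between $M^*$ and the outcome of a rehearsal and of a plain episode, respectively. Let $\mathbb I_K$ be the mutual information between $M^*$ and all $K$ episodes. Including the agent's seeds in the outcomes changes none of these quantities, since the posterior depends only on the trajectories. The chain rule gives
$$\mathbb I_K=\sum_{k=1}^K\mathbb E\big[\alpha_kg_k^{\rm reh}+(1-\alpha_k)g_k^{\rm pl}\big].\tag{2}$$
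For a finite model class $\mathcal M$, we have $\mathbb I_K\le\log|\mathcal M|$.

### 3.2 Second-Order Dependence on the Model Error

Consider a random sequence produced by two parties who take turns in a fixed order. Let $q$ and $p$ denote their respective collections of conditional densities. Write $P_{q,p}$ for the law of the sequence and $J(q,p)$ for the mean of a fixed function $R$ with values in $[0,1]$.

**Lemma 1.** *(Exchanging the two parties)* For any $q,q',p,p'$, let $\delta=D(P_{q,p},P_{q',p'})$. Then
$$\big|J(q,p)+J(q',p')-J(q,p')-J(q',p)\big|\le2\delta.$$
Moreover, $D(P_{q,p'},P_{q',p})=\delta$, and both $D(P_{q,p},P_{q',p})$ and $D(P_{q,p},P_{q,p'})$ are at most $2\delta$.

*Proof.* Let $F,F',G,G'$ be the products of the conditional densities in $q,q',p,p'$. The four laws have densities $FG$, $F'G'$, $FG'$ and $F'G$, and
$$FG+F'G'-FG'-F'G=\big(\sqrt{FG}-\sqrt{F'G'}\big)^2-\big(\sqrt{FG'}-\sqrt{F'G}\big)^2.$$
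The left side integrates to zero, so each square integrates to $2\delta$. Multiplying by $R\in[0,1]$ and integrating proves the first claim.

Integrating $\sqrt{FF'}(G+G')\ge2\sqrt{FF'GG'}$ gives
$$D(P_{q,p},P_{q',p})+D(P_{q,p'},P_{q',p'})\le2\delta.$$
The remaining bound is symmetric. ∎

Let the first party produce the seed and the imagined nodes, and the second the trunk. Since $M$ and $M^*$ are exchangeable,
$$\rho_k=\tfrac12\mathbb E\big[J(M,M)+J(M^*,M^*)-J(M,M^*)-J(M^*,M)\big]\le\mathbb E\,D(P^M,P^{M^*}).\tag{3}$$

**Remark.** The Hellinger statements in Lemma 1 are the cut-and-paste and Pythagorean properties from communication complexity (Bar-Yossef et al., 2004). A simulation lemma would give $\sqrt D$ in (3), which would lead to regret of order $K^{2/3}$ below. Posterior sampling cancels the first-order term, whether or not the planner is good.

### 3.3 Connecting Regret with Information Gain

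We first compare the distance between two processes with their one-step distances. Write $1\wedge s=\min(1,s)$.

**Lemma 2.** *(Hellinger distance between processes)* Let $P,Q$ be laws of a finite sequence, with conditional densities $p_t,q_t$ given the past. Put $S=\sum_tD(p_t,q_t)$, and let $\Lambda_t=\prod_{u\le t}q_u/p_u$ be the likelihood ratio. Then

- (a) $\mathbb E_P[1\wedge S]\le4D(P,Q)$;
- (b) $D(P,Q)\le22\,\mathbb E_P[1\wedge S]$;
- (c) $P(\Lambda_t\notin[\frac14,4]\text{ for some }t)\le8D(P,Q)$.

Inequalities of this kind are known; see Jayram (2009) and Foster et al. (2024) for versions of (b). Appendix A gives a proof.

The next lemma is the main step. Its left side concerns all $N$ rollouts of a planner that adapts to the sampled model. Its right side concerns one real trajectory, collected independently of the model being tested.

**Lemma 3.** *(Upper bound by the error on one rehearsal)* For every model $M^*$ and every distribution $\nu$ over models,
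$$\mathbb E_{M\sim\nu}D(P^M,P^{M^*})\le CN\;\mathbb E_{M'\sim\nu}D\big((M')^{\pi_\nu},(M^*)^{\pi_\nu}\big),$$
where $C$ is a universal constant. One may take $C=2\cdot10^6$.

*Proof.* Write $P^*=P^{M^*}$, with expectation $\mathbb E^*$, and let $\mathcal F_t$ be generated by $\omega,o_1,\dots,o_t$. For each model $M$ define
$$\lambda_t^M=\frac{M(o_t\mid x_t,a_t)}{M^*(o_t\mid x_t,a_t)},\qquad d_t^M=D\big(M(\cdot\mid x_t,a_t),M^*(\cdot\mid x_t,a_t)\big),$$
with $\lambda_t^M=1$ if the denominator vanishes. Note that $d_t^M$ is $\mathcal F_{t-1}$-measurable.

Call $M$ *alive after $t$* if, for every $v\le t$ and every path $\ell$,
$$\prod_{u\le v}\lambda_u^M\in[\tfrac14,4]\qquad\text{and}\qquad\prod_{u\le v,\;u\in\ell}\lambda_u^M\in[\tfrac14,4].$$
Let $\tau$ be the first $t$ after which the living models have $\nu$-mass less than $1/2$, with $\tau=\infty$ if there is none. This is a stopping time. Define
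$$S^M=\sum_{t\le\tau}d_t^M,\qquad S_\ell^M=\sum_{t\le\tau,\;t\in\ell}d_t^M,\qquad\Xi=\sum_\ell\mathbb E_{M\sim\nu}\mathbb E^*[1\wedge S_\ell^M].$$
Every node lies on a path, so $\mathbb E_{M\sim\nu}\mathbb E^*[1\wedge S^M]\le\Xi$.

*Step 1: errors up to $\tau$ control the whole transcript.* Fix $M$. Compare $P^*$ with the law in which $M$ serves the nodes $t\le\tau$ and $M^*$ serves the rest. For each $\ell$, also compare it with the law in which $M$ serves only the nodes $t\le\tau$ on $\ell$. The likelihood ratios are the products defining survival, stopped at $\tau$. Parts (c) and (b) of Lemma 2 give
$$P^*(M\text{ is not alive after }\tau\wedge m)\le176\Big(\mathbb E^*[1\wedge S^M]+\sum_\ell\mathbb E^*[1\wedge S_\ell^M]\Big).$$
On $\{\tau<\infty\}$, more than half of the mass is not alive after $\tau$. Averaging over $M$ therefore gives $P^*(\tau<\infty)\le704\,\Xi$. Applying Lemma 2(b) to the whole transcript,
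$$\mathbb E_{M\sim\nu}D(P^M,P^*)\le22\big(\Xi+P^*(\tau<\infty)\big)\le15510\,\Xi.\tag{4}$$

*Step 2: up to $\tau$, rehearsals cover the true transcript.* Fix a path $\ell$ and an $\mathcal F_{t-1}$-measurable function $G\ge0$. If $M$ is alive after $t-1$, then $\prod_{u<t,\,u\notin\ell}\lambda_u^M\ge1/16$. Hence
$$\mathbb E_{P^{M,\ell}}G\ge\mathbb E^*\Big[G\prod_{u<t,\;u\notin\ell}\lambda_u^M\Big]\ge\tfrac1{16}\,\mathbb E^*\big[G\,\mathbf 1\{M\text{ is alive after }t-1\}\big].$$
On $\{t\le\tau\}$, at least half of the mass is alive after $t-1$. Thus
$$\mathbb E^*[G\,\mathbf 1\{t\le\tau\}]\le32\,\mathbb E_{M\sim\nu}\mathbb E_{P^{M,\ell}}G.$$

Fix another model $M'$. Take $G$ to be the increment at $t$ of $1\wedge\sum_{u\le t,\,u\in\ell}d_u^{M'}$, and sum over $t\in\ell$:
$$\mathbb E^*[1\wedge S_\ell^{M'}]\le32\,\mathbb E_{M\sim\nu}\mathbb E_{P^{M,\ell}}\Big[1\wedge\sum_{t\in\ell}d_t^{M'}\Big].$$
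Averaged over $\ell$, the expectation on the right is the truncated sum of one-step distances between $M'$ and $M^*$ along a real trajectory of $\pi_\nu$. By Lemma 2(a), it is at most $4D((M')^{\pi_\nu},(M^*)^{\pi_\nu})$. Therefore
$$\Xi\le128N\,\mathbb E_{M'\sim\nu}D\big((M')^{\pi_\nu},(M^*)^{\pi_\nu}\big).$$
Combining this with (4) proves the lemma. ∎

Now take $\pi=\pi_{\nu_k}$ and $\bar P=\mathbb E_{M\sim\nu_k}M^\pi$. For independent copies $X,X'$ in a Hilbert space and any fixed $c$, we have $\frac12\mathbb E\|X-X'\|^2\le\mathbb E\|X-c\|^2$. Applied to square roots of densities, this gives
$$\mathbb E_{M',M^*\sim\nu_k}D\big((M')^\pi,(M^*)^\pi\big)\le2\,\mathbb E\,D\big((M^*)^\pi,\bar P\big)\le\mathbb E\,\mathrm{KL}\big((M^*)^\pi\|\bar P\big)=g_k^{\rm reh}.$$
With (3) and Lemma 3, we obtain
$$\rho_k^+\le CN\,g_k^{\rm reh}.\tag{5}$$

### 3.4 Regret with an Arbitrary Prior

The agent can set its rehearsal rate by simulation. It draws $M,M'\sim\nu_k$ and simulates two returns, with means $J(M,M)$ and $J(M,M')$. Their difference lies in $[-1,1]$ and has mean $\rho_k$. Let $\hat\rho_k$ be the average of $k$ independent such differences. The *self-tuned rule* rehearses with probability $\hat\rho_k^+/2$.

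**Theorem 1.** Consider any prior and any planner with $N$ rollouts.

(a) If $\bar I>0$ is a known upper bound on $\mathbb I_K$, the constant rate $\alpha=1\wedge\sqrt{N\bar I/K}$ gives
$$\mathrm{BayesRegret}(K)\le(1+C)\sqrt{N\bar IK}.$$

(b) The self-tuned rule gives, for every $K$,
$$\mathrm{BayesRegret}(K)\le3\sqrt{CN\,\mathbb I_KK}+\sqrt K.$$
If plain episodes always satisfy $(\rho_k^+)^2\le\Gamma g_k^{\rm pl}$, then $CN$ can be replaced by $\min(CN,\Gamma)$.

*Proof.* (a) The claim is trivial if $\alpha=1$. Otherwise (1), (2) and (5) bound the regret by $\alpha K+CN\bar I/\alpha$.

(b) Here $\alpha_k=\frac12\mathbb E[\hat\rho_k^+\mid\text{history}]\le\frac12$. Jensen's inequality and $\operatorname{Var}(\hat\rho_k)\le1/k$ give
$$\frac{\rho_k^+}2\le\alpha_k\le\frac{\rho_k^+}2+\frac1{2\sqrt k}.$$
By (5), $(\rho_k^+)^2\le2CN\alpha_kg_k^{\rm reh}$. Under the extra hypothesis, also $(\rho_k^+)^2\le2\Gamma(1-\alpha_k)g_k^{\rm pl}$. Taking $\Gamma=\infty$ when that hypothesis is absent, (2) gives
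$$\sum_k\mathbb E(\rho_k^+)^2\le2\min(CN,\Gamma)\,\mathbb I_K.$$
By (1), the regret is at most $\frac32\sum_k\mathbb E\rho_k^++\sqrt K$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Remark.** The last step is the information-ratio argument of Russo and Van Roy (2016). They bound this ratio in bandits by a multiple of the number of actions. Theorem 1 replaces that number by the number of rollouts, for arbitrary sequential environments. Part (a) uses one posterior sample and one run of the planner per episode, as PSRL does. Part (b) needs no tuning and retains, up to constants and the additive $\sqrt K$, any information-ratio guarantee that plain PSRL has.

### 3.5 Extension to Learned Feature Representations

Consider the dynamics of Fan and Ming (2021),
$$s_{h+1}=f_\theta(s_h,a_h)+\mathcal N(0,\sigma_f^2I),\qquad r_h=\bar r_\theta(s_h,a_h)+\mathcal N(0,\sigma_r^2),$$
with a known initial distribution. Let $(f_\theta,\bar r_\theta)$ be a fully connected network with $L$ layers and $W$ parameters. Its activations are 2-Lipschitz and vanish at zero, as ReLU, tanh and swish do. Its inputs are clipped to $[-B,B]$, where $B\ge1$, and its reward output is clipped to $[-R_{\max},R_{\max}]$.

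**Corollary 1.** Let the prior on $\theta$ be $\mathcal N(0,I_W)$ or any distribution on $[-B,B]^W$. Measured in total reward, posterior sampling with rehearsal has Bayesian regret
$$\tilde O\Big((HR_{\max}+\sigma_r\sqrt H)\sqrt{NWLK}\Big).$$
For MPC with $n$ rollouts per step and $R_{\max},\sigma_r=O(1)$, this is $\tilde O(H\sqrt{nWLT})$.

Here $\tilde O$ hides logarithms of $W$, $B$, $T$, $1/\sigma_f$ and $1/\sigma_r$. Appendix C proves the corollary by showing that $\mathbb I_K=\tilde O(WL)$.

**Remark.** Every layer is learned. No linearization, stability, coverage or eluder condition is imposed.

## 4 Algorithm Description

Algorithm 1 contains the method analyzed above and a variant with a frequentist guarantee.

> **Algorithm 1: Posterior sampling with rehearsal**
>
> For $k=1,\dots,K$:
> 1. Draw $M\sim\nu_k$.
> 2. With probability $\alpha_k$, perform a rehearsal with $M$.
> 3. Otherwise run the planner with $M$. In the frequentist variant, use duels (Section 4.1).
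> 4. Set $\nu_{k+1}(dM')\propto M'(\xi_k)^\beta\,\nu_k(dM')$, with $\beta=1$ in the Bayesian variant and $\beta=\frac12$ in the frequentist variant.

For Gaussian noise, $\beta=\frac12$ amounts to doubling the noise variance in the likelihood.

### 4.1 Planning

The cancellation in (3) needs averaging over $M^*$. Suppose a planner imagines a coin with bias $\frac12\pm\varepsilon$ and takes the better of two known actions on heads. Underestimating the bias then loses order $\varepsilon$, although $D$ is of order $\varepsilon^2$. We remove this first-order loss by slightly improving on the planner.

Write the transcript up to the end of the trunk as $(z_1,y_1,\dots,z_H,y_H)$. Here $y_h$ is the $h$th trunk observation, $z_h$ is the block of imagined outcomes immediately before it, and $z_1$ includes the seed. Let $q$ and $p$ be the conditional laws of the blocks and of the trunk observations under $M$. Define $q^*$ and $p^*$ likewise for $M^*$.

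A *duel* at step $h$ proceeds as follows.

1. Draw two independent candidates $z,z'$ from $q_h$.
2. Complete each transcript once in simulation, using $(q,p)$, to obtain returns $R_z$ and $R_{z'}$.
3. Keep $z$ with probability $\frac12+\frac18(R_z-R_{z'})$, and otherwise keep $z'$. Discard both completions.

Let $q'$ be the conditional laws of the kept blocks. Duels cost $O(H)$ simulated runs of the planner per episode.

**Lemma 4.** *(Second-order guarantee for duels)* For all $q,p,q^*,p^*$,
$$J(q^*,p^*)-J(q',p^*)\le400\,D(P_{q,p},P_{q^*,p^*}).$$

The proof is in Appendix B. A model error can change the planner's value to first order only if the imagined outcomes affect that value. In that case, choosing between two imagined outcomes gains enough to offset the error.

**Remark.** A duel is a soft form of rollout policy improvement (Tesauro and Galperin, 1996). Related quadratic error bounds are known for KL-regularized objectives (Zhao et al., 2024). Lemma 4 concerns the unregularized return and has no dependence on $H$.

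### 4.2 Predictive Model

For any environment $M^*$, define the index of resolvability (cf. Barron, 1998)
$$\mathcal C_K(M^*)=\inf_U\Big\{\log\frac1{\nu_1(U)}+K\sup_{M\in U}\sup_\pi\mathrm{KL}\big((M^*)^\pi\|M^\pi\big)\Big\},$$
where $U$ ranges over measurable sets of models. Suppose the prior is uniform on a finite class $\mathcal M$, and some model in it is within trajectory divergence $\varepsilon$ of $M^*$ under every policy. Then $\mathcal C_K(M^*)\le\log|\mathcal M|+K\varepsilon$.

**Theorem 2.** Fix $\bar{\mathcal C}>0$ and run the frequentist variant with $\alpha=1\wedge\sqrt{N\bar{\mathcal C}/K}$. For every environment with $\mathcal C_K(M^*)\le\bar{\mathcal C}$,
$$\mathrm{Regret}(K,M^*)\le(1+400C)\sqrt{N\bar{\mathcal C}K}.$$

*Proof.* Let $e_k=\mathbb E_{M\sim\nu_k}D(M^{\pi_{\nu_k}},(M^*)^{\pi_{\nu_k}})$. By Lemmas 4 and 3, an episode with duels has conditional expected regret at most $400CNe_k$.

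We bound $\sum_k e_k$ by the standard argument for tempered posteriors (Zhang, 2006). Set
$$Y_k=\int\prod_{j\le k}\sqrt{M(\xi_j)/M^*(\xi_j)}\;\nu_1(dM),\qquad Y_0=1.$$
For any $U$ with a finite value in the definition of $\mathcal C_K$, restrict the integral to $U$ and apply Jensen's inequality. This shows that $Y_k>0$ almost surely and that $-\mathbb E\log Y_K\le\mathcal C_K(M^*)$.

Under a policy $\pi$, the conditional mean of $Y_k/Y_{k-1}$ is $1-\mathbb E_{M\sim\nu_k}D(M^\pi,(M^*)^\pi)$. For our algorithm it is therefore at most $1-\alpha e_k$. Hence $\mathbb E\log(Y_k/Y_{k-1})\le-\alpha\,\mathbb Ee_k$, and
$$\alpha\sum_{k=1}^K\mathbb Ee_k\le\mathcal C_K(M^*).\tag{6}$$
The regret is at most $\min\{K,\;\alpha K+400CN\bar{\mathcal C}/\alpha\}$, which proves the claim. ∎

For the networks of Section 3.5 with a Gaussian prior, Appendix C gives $\mathcal C_K(M^*)\le\|\theta^*\|_2^2+\tilde O(WL)$.

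### 4.3 Learning a Near-Optimal Policy

For a finite class $\mathcal M$, let $N^*(\varepsilon)$ be the least number of rollouts of a planner that is $\varepsilon$-optimal on each $M\in\mathcal M$ when served by $M$. Let $K^*(\varepsilon)$ be the least number of real episodes after which some learner outputs a policy with expected suboptimality at most $\varepsilon$, on every $M\in\mathcal M$.

**Corollary 2.**

(a) Learning and planning have polynomially related complexity:
$$N^*(\varepsilon)\le K^*(\varepsilon)+1,\qquad K^*(2\varepsilon)\le\Big\lceil\frac{400C\,N^*(\varepsilon)\log|\mathcal M|}{\varepsilon}\Big\rceil.$$

(b) Suppose a supervised learner, given $n$ independent transitions of $M^*$ with any input distribution, returns a model whose expected one-step squared Hellinger error on that distribution is at most $\varepsilon_n$. Then, for any planner with $N$ rollouts, $NH$ calls to this learner and $NHn$ episodes suffice to produce a policy with expected return at least $J(M^*,M^*)-O(NH\varepsilon_n)$.

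*Proof.* (a) A learner that uses $K$ episodes is a planner whose forest has $K+1$ disjoint paths, the last being the trunk. Conversely, run the frequentist variant with a uniform prior and $\alpha=1$. Choose $k$ uniformly, draw $M\sim\nu_k$, and output the planner with duels. By (6) and Lemmas 3 and 4, its expected shortfall from $J(M^*,M^*)$ is at most $400CN\log|\mathcal M|/K$.

(b) Train a separate model $\hat M_t$ for each of the $m\le NH$ nodes, in order. To obtain a sample for node $t$, let the environment serve $t$ and its ancestors, and let $\hat M_u$ serve every other node $u<t$.

Let $\hat P$ be the transcript law under the trained models, and $\hat P^\ell$ the law when path $\ell$ is served by $M^*$ instead. Let $S_\ell$ be the sum of the one-step errors on $\ell$. For $t\in\ell$, the input at $t$ under $\hat P^\ell$ has the training distribution of $\hat M_t$. In expectation over training, Lemma 2 then gives, in turn,
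$$D(\hat P^\ell,\hat P)\le22H\varepsilon_n,\qquad\mathbb E_{\hat P}[1\wedge S_\ell]\le88H\varepsilon_n,\qquad D(\hat P,P^{M^*})\le1936NH\varepsilon_n.$$
Apply Lemma 4. ∎

**Remark.** With Gaussian noise of variance $\sigma^2$, the one-step error is at most $\|\hat f-f\|_2^2/(8\sigma^2)$. Part (b) thus turns efficient square-loss regression and efficient planning into efficient RL, without a posterior sampler.

## 5 Lower Bounds

### 5.1 Optimality of the Rate

**Theorem 3.** For all integers $N\ge2$ and $b,K\ge1$, there are a planner with $N$ rollouts and a class with $\log|\mathcal M|\le b\log(8NK)$ such that, under the uniform prior, every algorithm has
$$\mathrm{BayesRegret}(K)\ge\tfrac1{16}\min\big\{K,\sqrt{b(N-1)K}\big\}.$$
With $\frac1{32}$ in place of $\frac1{16}$, the bound holds in the setting of Section 3.5, for ReLU networks with one hidden layer, $W=O(b)$, $B=\mathrm{poly}(b,N,K)$ and $\sigma_r^2\le1/(8\log(32NK))$.

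*Proof.* Put $n=N-1$ and $S=\max\{8,\lceil\sqrt{8K/(bn)}\rceil\}$. The initial state is uniform over $b$ groups of $S$ states, and the agent makes one decision. A safe action returns $\frac12$. Each of $n$ risky actions returns $0$, except that each group has one hidden pair of a state and a risky action that returns $1$. The hidden pairs are independent and uniform, so $|\mathcal M|=(nS)^b\le(8NK)^b$.

The planner imagines every risky action. It plays a successful one if there is one, and the safe action otherwise. Its value is $\frac12+\frac1{2S}$.

Fix an algorithm and a group. Couple the real run with a run in which this group has no hidden pair, and let $Y\le nS$ count the distinct risky pairs of the group tried in the latter. The runs agree until the hidden pair is tried, which happens with probability $\mathbb EY/(nS)$. Later initial states are independent of the past. The expected number of successes in the group is therefore at most
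$$\frac{\mathbb EY}{nS}\Big(1+\frac K{bS}\Big)\le\frac{\mathbb EY}4.$$
The expected number of failures is at least
$$\mathbb E\sum_{i=1}^Y\Big(1-\frac i{nS}\Big)\ge\frac{\mathbb EY}4.$$
Relative to the safe action, a success gains $\frac12$ and a failure loses $\frac12$. Thus the expected total return is at most $K/2$, and the regret is at least $K/(2S)$. Substituting $S$ proves the first claim.

For the second claim, label the states $0,N,2N,\dots$ and the actions $0,\dots,n$, with $0$ safe. If $(s_g,a_g)$ are the hidden pairs, the mean reward is
$$\tfrac12(1-a)_++\sum_{g=1}^b\psi(s+a-s_g-a_g),\qquad\psi(u)=(u+1)_+-2u_++(u-1)_+.$$
This network has $3b+1$ hidden units. Noise cannot help the learner, who could have added it. The planner now declares an imagined action successful if its reward exceeds $\frac12$. It makes a mistake with probability at most $ne^{-1/(8\sigma_r^2)}\le1/(4S)$, so the regret is at least $K/(4S)$. ∎

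### 5.2 Discussion

*The benchmark must depend on the planner.* Take $b=1$ and $N=K+1$ in Theorem 3. The regret against the optimal policy is then $\Omega(K)$ for a network with four hidden units.

*Plain PSRL does not suffice.* We adapt the revealing-action example of Russo and Van Roy (2018). Let $j$ be uniform on $\{1,\dots,2^b\}$. Action $i\ge1$ returns $\mathbf 1\{i=j\}$, while action $0$ returns $0$ and reveals $j$. A planner with $N=2$ imagines action $0$ and then plays the revealed index. Plain PSRL never executes action $0$, so its regret is at least $K/2$ for $K\le2^{b-1}$. With rehearsal, the regret is $O(\sqrt{bK})$.

*The shape of the forest cannot depend freely on the outcomes.* Change the last example so that action $0$ reveals $j$ only after $H-1$ fair coins all land heads. A planner allowed to redraw each coin until it lands heads finds $j$ with $O(H)$ model calls on average. A real agent sees or tries $j$ within $K$ episodes with probability at most $K(2^{1-H}+2^{-b})$. Planners that use noise-free evaluations of $f_\theta$ are excluded for a similar reason: one evaluation can encode $j$ far below the noise level.

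Finally, $N$ can be large in practice, and we have not optimized the universal constant. The results determine how the regret scales and do not give useful numerical bounds on current benchmarks.

## 6 Conclusion

Posterior sampling with occasional rehearsals matches any rollout planner equipped with the true model, with regret of order $\sqrt{N(1+\mathbb I_K)K}$. The guarantee covers learned deep representations and sampling-based MPC, has a frequentist counterpart, and is optimal up to logarithmic factors. For model classes of polynomial description length, a near-optimal policy can be learned from polynomially many episodes exactly when it can be planned with polynomially many rollouts.

## Appendix A. Proof of Lemma 2

Expectations are under $P$. Let the sequence have length $m$, and write $\delta=D(P,Q)$, $d_t=D(p_t,q_t)$ and $Z_t=\sqrt{\Lambda_t}$. Both $\Lambda_t$ and $Z_t$ are nonnegative supermartingales, with
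$$\mathbb E[Z_t\mid\mathcal F_{t-1}]=Z_{t-1}(1-d_t),\qquad\mathbb EZ_m=1-\delta.$$
For any stopping time $\sigma\le m$, optional stopping gives $\mathbb E\Lambda_\sigma\le1$ and $\mathbb EZ_\sigma\ge1-\delta$. Consequently,
$$\delta=\sum_t\mathbb E[Z_{t-1}d_t],\qquad\mathbb E(Z_\sigma-1)^2\le2\delta.\tag{7}$$

**(c)** At the first exit of $\Lambda_t$ from $[\frac14,4]$, we have $(Z_t-1)^2>\frac14$. Apply (7).

**(a)** Since $d_t$ is predictable, $\mathbb E[Z_mS]\le\sum_t\mathbb E[Z_{t-1}d_t]=\delta$. Using $1\le2Z_m+(Z_m-1)^2$,
$$\mathbb E[1\wedge S]\le2\,\mathbb E[Z_mS]+\mathbb E(Z_m-1)^2\le4\delta.$$

**(b)** Suppose first that $S\le1$ always, and let $Z^*=\max_{0\le t\le m}Z_t$. By (7), $P(Z^*>x)\le2\delta/(x-1)^2$ for $x>1$. Hence
$$\delta\le\mathbb E[Z^*S]\le5\,\mathbb ES+\mathbb E(Z^*-5)_+\le5\,\mathbb ES+\delta/2,$$
so $\delta\le10\,\mathbb ES$.

In general, let $Q'$ use $q_t$ while $\sum_{u\le t}d_u\le1$, and $p_t$ afterwards. The first case gives $D(P,Q')\le10\,\mathbb E[1\wedge S]$. The densities of $Q$ and $Q'$ agree on $E=\{S\le1\}$, so
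$$Q(E^c)=Q'(E^c)\le2P(E^c)+2\int_{E^c}\big(\sqrt{dP}-\sqrt{dQ'}\big)^2.$$
It follows that
$$2\delta\le\int_E\big(\sqrt{dP}-\sqrt{dQ'}\big)^2+P(E^c)+Q(E^c)\le4D(P,Q')+3P(E^c)\le43\,\mathbb E[1\wedge S].\qquad∎$$

## Appendix B. Proof of Lemma 4

Write $\delta=D(P_{q,p},P_{q^*,p^*})$, $P=P_{q,p}$, $P'=P_{q',p}$ and $\tilde P=P_{q^*,p}$.

For a prefix of the transcript, let $V$ be the expected return when the prefix is completed using $(q,p)$. Let $A_h$ be the change in $V$ caused by $z_h$. Under $q_h$ it has mean zero; let $v_h$ be its conditional variance. The change in $V$ caused by $y_h$ has mean zero under $p_h$. Put
$$v=\mathbb E_P\sum_hv_h,\qquad v'=\mathbb E_{P'}\sum_hv_h.$$

**The gain from duels in the model.** By the symmetry between the two candidates, $dq'_h/dq_h=1+A_h/4$. Under $q_h'$, the mean of $A_h$ is therefore $v_h/4$. Also $\mathrm{KL}(q'_h\|q_h)\le\chi^2(q'_h\|q_h)=v_h/16$. Summing over $h$,
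$$J(q',p)-J(q,p)=v'/4,\qquad D(P,P')\le v'/32.\tag{8}$$

**Comparing $v$ with $v'$.** Let $\Lambda_h=\prod_{i\le h}(1+A_i/4)$, and let $\kappa$ be its first exit time from $[\frac14,4]$. Then
$$\mathbb E_P\sum_{h\le\kappa}v_h\le4\,\mathbb E_P\sum_h\Lambda_{h-1}v_h=4v'.$$
Given the transcript through $z_\kappa$, the expected sum of the remaining $v_h$ is at most the conditional variance of $R$, which is at most $\frac14$. By Lemma 2(c) and (8), $P(\kappa<\infty)\le v'/4$. Hence $v\le5v'$.

**The gain from $q^*$ in the model.** Let $X$ be the sum of the $A_h$, stopped when its absolute value first exceeds $13$. Let $E$ be the event that it is stopped. Then
$$|X|\le14,\qquad\mathbb E_PX=0,\qquad\mathbb E_PX^2\le v,\qquad P(E)\le v/169.$$
Under $\tilde P$, the changes in $V$ caused by the $y_h$ still have mean zero. After the stopping time, $V$ can increase by at most one in total. Therefore
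$$J(q^*,p)-J(q,p)\le\mathbb E_{\tilde P}X+\tilde P(E).$$

Lemma 1 gives $\int(\sqrt{d\tilde P}-\sqrt{dP})^2\le4\delta$. Use the identity
$$d\tilde P-dP=2\sqrt{dP}\big(\sqrt{d\tilde P}-\sqrt{dP}\big)+\big(\sqrt{d\tilde P}-\sqrt{dP}\big)^2$$
and the Cauchy–Schwarz inequality to obtain
$$\mathbb E_{\tilde P}X\le4\sqrt{\delta v}+56\delta\le v/80+376\delta.$$
Similarly, $\tilde P(E)\le2P(E)+8\delta\le v/80+8\delta$. Since $v\le5v'$,
$$J(q^*,p)-J(q,p)\le v'/8+384\delta.\tag{9}$$

**Transfer to the environment.** Lemma 1 and (9) give
$$J(q^*,p^*)-J(q,p^*)\le v'/8+386\delta.$$
A second application of Lemma 1, together with (8), gives
$$\begin{aligned}J(q',p^*)-J(q,p^*)&\ge v'/4-2D(P',P_{q,p^*})\\&\ge v'/4-4D(P',P)-4D(P,P_{q,p^*})\\&\ge v'/8-8\delta.\end{aligned}$$
Subtracting yields $J(q^*,p^*)-J(q',p^*)\le394\delta$. ∎

## Appendix C. Proof of Corollary 1

**From information to resolvability.** Let $\mathbb P_M$ be the law of the whole interaction under $M$, and let $\bar{\mathbb P}$ be its prior mixture. Then $\mathbb I_K=\mathbb E\,\mathrm{KL}(\mathbb P_{M^*}\|\bar{\mathbb P})$. Restrict the mixture to a set $U$, and use convexity and the chain rule for KL divergence. This gives $\mathrm{KL}(\mathbb P_{M^*}\|\bar{\mathbb P})\le\mathcal C_K(M^*)$ for every algorithm.

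**Perturbing the weights.** Suppose $\|\theta\|_\infty,\|\theta^*\|_\infty\le B'$ with $B'\ge1$, and $\|\theta-\theta^*\|_\infty\le\epsilon$. Put $c=2B'(W+1)$. By induction, the activations in layer $j$ are bounded by $Bc^j$. Their largest discrepancy $\Delta_j$ between the two networks satisfies
$$\Delta_j\le c\,\Delta_{j-1}+\epsilon Bc^j.$$
Thus the outputs differ by at most $L\epsilon Bc^L$ in each coordinate. Let $\sigma=\min(1,\sigma_f,\sigma_r)$ and choose
$$\epsilon=\frac{\sigma}{LBc^L\sqrt{WT}}.$$
There are at most $W$ outputs, so the Gaussian KL formula gives $K\,\mathrm{KL}(M_{\theta^*}^\pi\|M_\theta^\pi)\le\frac12$ for every policy $\pi$. Also $\log(1/\epsilon)=\tilde O(L)$.

**Prior mass.** For a prior on $[-B,B]^W$, take $B'=B$ and partition the cube into cells of side at most $\epsilon$. Let $U$ be the cell containing $\theta^*$. Then $\mathbb E\log(1/\nu_1(U))$ is the entropy of the partition, which is at most $W\log\lceil2B/\epsilon\rceil$.

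For the Gaussian prior, take $B'=\|\theta^*\|_\infty+1$, and let $U$ be the cube of radius $\epsilon$ around $\theta^*$. Then
$$\log(1/\nu_1(U))\le\|\theta^*\|_2^2+2W+W\log(1/\epsilon).$$
Moreover, $\mathbb E\|\theta^*\|_2^2=W$ and $\mathbb E\log B'\le\log(1+\sqrt W)$. In both cases, $\mathbb I_K=\tilde O(WL)$.

**Unbounded rewards.** Clip the observed total reward to $[-G,G]$, where $G=HR_{\max}+\sigma_r\sqrt{2H\log K}$, and rescale it to $[0,1]$. The total reward noise is $\mathcal N(0,H\sigma_r^2)$, so clipping changes the value of any policy by at most $\sigma_r\sqrt H/K$. The regret in total reward is therefore at most $2G$ times the bound of Theorem 1, plus $2\sigma_r\sqrt H$. ∎
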